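# Trees with Attention and a Blank Workspace Simulate Arbitrary Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

Set-Trees are decision trees for records that are sets. A node may pass a subset of the items, its attention-set, to its descendants. Exponentially large Set-Trees are known to express every function of bounded-size sets over a finite alphabet. We ask what small ones can express, and show that attention can serve as general-purpose memory.

Append to every record a *blank workspace*: polynomially many extra items and features that depend only on size parameters. Consider a Boolean function of sets of at most $M$ items from an alphabet of size $m$. If it has a circuit with $W$ wires, then a single path-shaped Set-Tree with $O(W+m\log M)$ nodes computes it. Polynomial-size Set-Trees with a workspace therefore compute exactly what polynomial-size circuits compute. The same holds for sets of bit vectors if the record is supplied in polynomially many copies.

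For large sets over a finite alphabet, random noise features can replace the workspace, provided that an approximate histogram suffices. On unmodified sets of unbounded size, equivalence of Set-Trees is undecidable. These results concern representation, and we do not claim that greedy training finds the trees.

## 1. Introduction

We study prediction tasks in which a record is an unordered collection of items, such as the drugs given to a patient or the particles in a jet. Hirsch & Gilad-Bachrach (2021) extended decision trees to these tasks. In their Set-Tree model, a node compares a statistic of one feature with a threshold and selects a subset of the items for later nodes to examine. In their experiments, boosted Set-Trees competed with neural networks on several benchmarks.

Their analysis bounds the model from two sides. Every function of bounded-size sets over a finite alphabet has a Set-Tree, obtained by enumerating the inputs. On the other hand, a small Set-Tree can be evaluated efficiently, so it cannot express intractable functions. The comparison with deep learning depends on what lies between these bounds: *which efficiently computable set-functions have small Set-Trees?*

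One would expect few of them to have small trees. An ordinary tree remembers a bit only by branching on it, and so needs exponential size even for parity. Attention appears to add little, since it can only discard items.

We show that if the record is accompanied by items that the tree is free to discard, the answer over a finite alphabet is *all of them*. The mechanism is already in the original model. The attention-set of a sum split keeps the items above $\theta/|U|$, where $U$ is the current subset. Earlier deletions therefore control later ones, and this feedback suffices to run any circuit.

Our contributions are the following.

1. **A linear-size simulation.** Over a finite alphabet and with a blank workspace, one path of sum and max nodes simulates any circuit (Theorem 1). For bit vectors, copies of the record give a polynomial-size simulation (Theorem 2).
2. **A converse.** In these settings polynomial-size Set-Trees capture exactly $\mathrm{P/poly}$. Without size-dependent attention they lie in $\mathrm{TC}^0$, and with a constant number of features they lie in $\mathrm{L/poly}$ (Theorem 3). For bit vectors, one copy provably does not suffice (Proposition 1).
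3. **A simulation with no extra items.** On sufficiently large sets over a finite alphabet, random features let a tree apply any circuit to an approximate histogram (Theorem 4).
4. **Undecidability on unmodified inputs.** For real vectors and unbounded set sizes, equivalence is undecidable even for trees of one fixed shape. No computable set size certifies that agreement on small sets extends to all sets (Theorem 5 and Corollary 2).

## 2. Related Work

**Expressive power of trees.** Bechler-Speicher et al. (2024) carry attention-sets over to graphs and prove that they increase expressive power. The closest result to ours is by Gan et al. (2024), who show that decision trees applied repeatedly to their own outputs simulate automata, Turing machines and sparse circuits. Their memory is the generated sequence. Our tree is evaluated once and generates nothing.

**Learning on sets.** The theory of DeepSets (Zaheer et al., 2017) and of attention-based set networks (Lee et al., 2019) has largely concerned universality and the required latent width (Wagstaff et al., 2019; Zweig & Bruna, 2022). We bound the size of the whole model by the computational cost of the target.

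**Computation with attention.** Constant-depth, log-precision Transformers lie in $\mathrm{TC}^0$, even with polynomially many blank tokens (Merrill & Sabharwal, 2023; 2025). They reach general computation by generating tokens (Pérez et al., 2021; Li et al., 2024). Our workspace is the analogue of blank tokens. Random features are known to increase the power of graph networks (Abboud et al., 2021), where they act as identifiers. Here they act as memory.

**Techniques.** Computing with irreversible memory (Rivest & Shamir, 1982) and with deletion processes (Anderson & Mayr, 1984) are classical ideas. We also use dual-rail encoding (Goldschlager, 1977) and the successive approximation method of analog-to-digital converters. The difficulty specific to Set-Trees is that a deletion rule cannot address memory: it sees only the total number of surviving items.

Hilbert's tenth problem has been applied to other models that count (Ioannidis & Ramakrishnan, 1995; Köcher et al., 2025). The link between undecidable equivalence and length generalization is due to Chen et al. (2025).

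## 3. Notation and Motivation

Sets are finite multisets of real vectors. We use the model of Hirsch & Gilad-Bachrach (2021). A split node with parameters $(\alpha,\beta,j,\theta)$, where $\beta\in\{0,1\}$, receives a set $U$. It branches on the test

$$|U|^{-\beta}\sum_{x\in U}x_j^{\alpha}\ \ge\ \theta$$

and defines the attention-sets

$$A=\{x\in U:\ x_j^{\alpha}\ge \theta/|U|^{1-\beta}\},\qquad \bar A=U\setminus A .$$

The set $U$ is either the whole record or an attention-set of an ancestor. A test on the empty set is False. The limiting criteria (max, min and geometric mean) compare the corresponding statistic with $\theta$ and use $A=\{x\in U:x_j\ge\theta\}$.

A *sum node* has $\alpha=1,\beta=0$, and a *size node* has $\alpha=\beta=0$. Attention with finite $\alpha$ and $\beta=0$ is *size-dependent*. The size of a tree is its number of split nodes. A *chain* is a tree whose split nodes form one path, with each node after the root receiving an attention-set of its parent.

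A *circuit* has gates of arbitrary fan-in. Each gate tests whether at least a given number of its inputs, some possibly negated, equal 1. This includes AND, OR, NOT and majority. We count wires, including one for each input and output. $\mathrm{P/poly}$ denotes polynomial-size circuits, $\mathrm{TC}^0$ their constant-depth subclass, and $\mathrm{L/poly}$ non-uniform logarithmic space.

A *workspace* is a fixed set $P$ of items with additional features. The items of the record, called *data items*, are padded with constants in these features. A tree *computes $f$ with workspace $P$* if it outputs $f(S)$ on the union of $P$ and the padded record, for every $S$ in the domain of $f$. We call a workspace *blank* when it depends only on the domain and on a bound on the circuit size.

A chain can carry information in the identity of the surviving items, but its attention rules observe only their number. We will make that number independent of the stored information, except for the few bits that we wish to read.

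## 4. Computing with Attention

### 4.1. Attention as Deletion

In our construction all features take values in $\{1,2,4\}$, except for feature 0, which may hold the raw value of an item. An item is *low* in feature $j$ if $x_j=1$ and *high* if $x_j=4$.

The workspace contains $B=2K+1$ *ballast* items, where $K$ bounds the number of all other items, including the data. Ballast items have value 2 in every feature $j\neq0$ and are never deleted. The size $N$ of the current attention-set therefore satisfies $B\le N<2B$.

**Lemma 1.** *For every feature $j\ne0$ and every $t\in[-\infty,\infty]$, each of the following operations is performed by one sum node whose test has a constant outcome.*

- $\mathrm{Low}(j,t)$: *if $N<t$, delete the items that are low in $j$. Otherwise do nothing.*
- $\mathrm{High}(j,t)$: *if $N\ge t$, delete the items that are high in $j$. Otherwise do nothing.*

Since the outcome is constant, the unused child can be a leaf. A sequence of operations is thus a chain.

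*Proof.* Clipping $t$ to $[B,2B]$ does not change whether $N\ge t$, so assume that $t$ lies in this range.

For Low, take $\theta=t$ and pass on $A=\{x:x_j\ge t/N\}$. Since $t/N\le2$, the values 2 and 4 are kept. The value 1 is kept exactly when $N\ge t$. The ballast alone contributes $2B\ge t$ to the sum, so the test is True.

For High, take $\theta=4t$ and pass on $\bar A=\{x:x_j<4t/N\}$. Since $4t/N>2$, the values 1 and 2 are kept. The value 4 is kept exactly when $N<t$. The sum is at most $2B+4K<4B\le4t$, so the test is False. □

Let $\mathrm{Select}(j,t)$ be $\mathrm{Low}(j,t)$ followed by $\mathrm{High}(j,t)$. If $N\ge t$, only the high items are deleted. If $N<t$, the low items are deleted and the size stays below $t$, so the high items survive.

### 4.2. Cells and Gates

A *cell* is a feature $j$ together with two workspace items, one low and one high in $j$. These items have value 2 in the other features $j'\ne0$, and all other items have value 2 in $j$. A cell passes through four stages.

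| Stage | Operation leading to it | Items left |
|---|---|---|
| fresh | none | $2$ |
| holding the bit $b=[N\ge t]$ | $\mathrm{Select}(j,t)$ | $1$ (low if $b=1$, high if $b=0$) |
| exposed | $\mathrm{High}(j,-\infty)$ | $b$ |
| discarded | $\mathrm{Low}(j,\infty)$ | $0$ |

Exchanging the last two operations exposes $1-b$ in place of $b$.

Call a quantity *known* if it depends only on the position in the chain, and not on the record. Known quantities can be used in thresholds. The contribution of a cell to $N$ is known unless the cell is exposed.

**Lemma 2.** *Suppose that $N$ is known and that cells hold the inputs of a circuit with $W$ wires. Then $O(W)$ nodes and fresh cells suffice to place its outputs in cells. Only items of cells are deleted, and $N$ is known again at the end.*

*Proof.* Assign a cell to every wire, regard each input as an identity gate, and process the gates in topological order.

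Consider a gate that tests whether at least $\tau$ of its input literals are true. Expose its incoming cells, each with the appropriate sign. Now $N=c+\sigma$, where $c$ is known and $\sigma$ is the number of true literals.

For each outgoing wire $j$, apply $\mathrm{Select}(j,c+\tau)$. This stores $[\sigma\ge\tau]$ and deletes exactly one item, so $N=c+\sigma$ still holds after $c$ is decreased by one. Finally, discard the incoming cells, which makes $N$ known. □

### 4.3. Reading the Record

The number of data items is not known, so their presence disturbs the thresholds. We measure this number and cancel it in the same step.

A *weight* of size $2^k$ is a feature together with $2^k$ workspace items of its own, which are high in that feature. All other items have value 2 there.

**Lemma 3.** *Suppose that $N=c+z$, where $c$ is known and $z<2^\ell$ is the number of surviving data items. Using fresh weights of sizes $1,2,\dots,2^{\ell-1}$, a sequence of $3\ell$ nodes stores the binary digits of $z$ in fresh cells and makes $N$ known. No data item is deleted.*

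*Proof.* Process $k=\ell-1,\dots,0$. Before step $k$ we maintain $N=c+(z\bmod 2^{k+1})$, with $c$ known.

Apply Select with threshold $c+2^k$ to a fresh cell. This stores digit $k$ of $z$ and reduces $N$ by one. Then apply High with threshold $c-1+2^k$ to the weight of size $2^k$. The weight is deleted exactly when the digit is 1. Hence $N=(c-1)+(z\bmod 2^k)$, which restores the invariant. After step 0, $N$ is known. □

We call this sequence *Measure*. Before the next Measure we always perform *Release*, which deletes all $\ell$ weights unconditionally. If no cell is exposed, then after Release $N$ is again a known number plus the current number of data items. Gates can be evaluated between Measure and Release.

### 4.4. Theoretical Properties

The first theorem has the same domain as the universality theorem of Hirsch & Gilad-Bachrach (2021).

**Theorem 1.** *Let $\mathbf R=\{r_1<\dots<r_m\}\subset\mathbb R$ and $M\ge2$. For every $W$ there is a blank workspace $P$, with $O(W+mM)$ items and $O(W+m\log M)$ features, that has the following property.*

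*Let $f$ be a Boolean function of sets of at most $M$ items from $\mathbf R$. If a circuit with at most $W$ wires computes $f$ from the binary digits of the multiplicities $n_1,\dots,n_m$, then a chain of $O(W+m\log M)$ sum and max nodes computes $f$ with workspace $P$.*

Note that the workspace carries no information about $f$. The circuit is encoded entirely in the chain.

*Proof.* Put $\ell=\lceil\log_2(M+1)\rceil$ and $r_{m+1}=r_m+1$. Pad the data item $r$ to $(r,2,\dots,2)$. The workspace consists of $O(W+m\ell)$ cells, $m$ families of $\ell$ weights, and the ballast. All its items have $x_0=r_{m+1}$. Each family has $2^\ell-1\le2M$ items, which gives the stated bounds on $P$.

For $i=1,\dots,m$, perform Measure and Release. Then apply a max node to feature 0 with threshold $r_{i+1}$, and pass on $A$. The test is True because of the ballast, and the node deletes exactly the data items of value $r_i$. Round $i$ therefore stores $z_i=n_i+\dots+n_m$.

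After round $m$ no data items remain, so $N$ is known. The differences $n_i=z_i-z_{i+1}$, with $z_{m+1}=0$, have circuits with $O(m\ell)$ wires in total. Apply Lemma 2 to these circuits followed by the circuit for $f$. This leaves $f(S)$ in some cell $j$.

Expose that cell. The attention-set now consists of a known number $c$ of items with $x_j=2$, and $f(S)$ items with $x_j=1$. A final sum node on feature $j$ with threshold $2c+1$ outputs $f(S)$. □

For items in $\{0,1\}^d$ the alphabet is exponentially large, and we cannot sweep through it. Since a chain reads an item by deleting it, we supply the record several times.

To supply $Q$ *copies*, we use $Q$ blocks of $d$ features. Copy $q$ of an item $x$ carries $x$ in block $q$, with bit 1 written as low and bit 0 as high, and has value 2 elsewhere. This encoding only repeats and relabels bits.

**Theorem 2.** *Let $M\ge2$ and let $f$ be a Boolean function of sets of at most $M$ items from $\{0,1\}^d$. Suppose that a circuit with $W$ wires computes $f$ from $|S|$ and the lexicographically sorted, zero-padded list of items. Given $Md+1$ copies of the record and a blank workspace of size $\mathrm{poly}(W,M,d)$, a chain of $O(W+Md^2\log(Md))$ sum nodes computes $f$.*

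*Proof.* There are at most $M(Md+1)$ data items, so Measure and Release take $O(\ell)$ nodes with $\ell=O(\log(Md))$. All gates below are evaluated between a Measure and a Release. Stored bits are duplicated by gates when they are needed again.

*Counting a prefix.* Suppose that cells hold $w\in\{0,1\}^i$, where $i$ is known, and that copy $q$ is still unused. For $j=1,\dots,i$ do the following.

1. Measure, and expose a cell holding $w_j$, so that $N=c+w_j$ with $c$ known.
2. Apply Select with threshold $c+1$ to feature $j$ of block $q$.
3. Discard the exposed cell, and Release.

Step 2 deletes the high items if $w_j=1$ and the low items if $w_j=0$. These are exactly the items of copy $q$ whose $j$th bit differs from $w_j$. After $i$ rounds, the survivors in copy $q$ are the items with prefix $w$.

Now Measure and Release, delete the rest of copy $q$ by unconditional Low and High operations on its first feature, and Measure and Release again. The difference between the two stored numbers is the number of items of $S$ with prefix $w$. This uses one copy and $O(d\ell)$ nodes.

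*Recovering the set.* The empty prefix gives $|S|$. For each $k\le M$, start with the empty string $w$ and the rank $\rho=k$, and repeat the following $d$ times. Count the number $\gamma$ of items with prefix $w0$. If $\rho\le\gamma$, append 0 to $w$. Otherwise append 1 and replace $\rho$ by $\rho-\gamma$.

For $k\le|S|$, the $k$th item of $S$ always has rank $\rho$ among the items with prefix $w$, so the final $w$ is that item. For $k>|S|$, replace $w$ by zeros. Each update takes $O(d+\ell)$ wires, and the sequence of prefix lengths is independent of the record.

We have used $Md+1$ copies, $O(Md^2\ell)$ nodes and $O(M^3d^3)$ weight items. Evaluate the circuit by Lemma 2 and output its value as in Theorem 1. □

We next prove a converse, which also shows the role of each resource.

**Theorem 3.** *Let $V$ be a finite set of positive reals. Let $T$ be a Set-Tree with $s$ nodes, Boolean leaves and arbitrary real parameters, applied to sets of at most $n$ items from $V^D$. Put $L=s+n+D+|V|$.*

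*(a) $T$ is computed by a circuit of size $\mathrm{poly}(L)$. The same holds for a thresholded sum of real-valued trees of total size $s$.*

*(b) If no node receives a size-dependent attention-set, the circuit has constant depth.*

*(c) $T$ is computed non-uniformly in space $O(D\log L)$.*

*Proof.* The input is a list of $n$ slots, each with a presence bit and one-hot feature values. We use the fact that every linear threshold function with real weights has a constant-depth circuit of polynomial size (Goldmann et al., 1992).

Suppose that the membership bits of a node's input $U$ are available. Membership in $A$ and $\bar A$ is then a table lookup on $(x_j,|U|)$. For nonempty $U$, the test is a linear threshold function of the bits $[x\in U,\ x_j=v]$. For finite $\alpha$ its weights are $v^\alpha-\beta\theta$. For the geometric mean they are $\log v-\log\theta$, the case $\theta\le0$ being trivial. Max and min tests are disjunctions and conjunctions.

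Composing these circuits and taking a disjunction over the accepting paths proves (a) for one tree. An ensemble needs one more threshold function, applied to the leaf indicators.

In case (b), every $U$ consists of the items in a fixed axis-parallel box. All nodes can then be evaluated in parallel.

For (c), powers are monotone on positive numbers, so every $U$ consists of the items in a box that may depend on the record. A box is described by $2D$ indices into $V$. To find the box at a node, follow the ancestors from which its input is derived. At each one, count the items in the current box and look up the new face. The test itself takes logarithmic space, since $\mathrm{TC}^0\subseteq\mathrm{L/poly}$. □

**Corollary 1.** *For each $M$, let $f_M$ be a Boolean function of sets of at most $M$ items from $\{1,\dots,M\}$. Allow any workspace with polynomially many items and features and with positive feature values. The following are equivalent:*

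1. *$(f_M)$ has polynomial-size circuits.*
2. *$(f_M)$ has polynomial-size chains.*
3. *$(f_M)$ has thresholded Set-Tree ensembles of polynomial total size.*

*The same holds for items from $\{0,1\}^M$ when polynomially many copies are supplied.*

*Proof.* Theorems 1 and 2 give $1\Rightarrow2$, and $2\Rightarrow3$ is immediate. Theorem 3(a), with the workspace hard-wired, gives $3\Rightarrow1$. □

By Theorem 3(b), the corollary fails without size-dependent attention unless $\mathrm{TC}^0=\mathrm{P/poly}$. By Theorem 3(c), its scalar version fails with a constant number of features, and in particular with no workspace, unless $\mathrm{L/poly}=\mathrm{P/poly}$. The need for copies is unconditional.

**Proposition 1.** *Let the record be a single item $x\in\{0,1\}^d$, supplied in one copy. With any workspace, a Set-Tree that computes the parity of the bits of $x$ has size $2^{\Omega(\sqrt d)}$.*

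*Proof.* Let the tree have $s$ nodes. Fix a node and consider the sequence of attention steps that produces its input.

As long as $x$ survives, the other surviving items do not depend on $x$. This follows by induction, since the size of the attention-set, and hence the next threshold, does not depend on $x$. Whether $x$ survives the next step thus depends on at most one of its bits.

If $x$ is deleted at step $k$, the node's test depends only on $k$. If $x$ is never deleted, the test depends on at most one more bit. The test is therefore a decision list of length at most $s+1$, so both it and its negation have CNF formulas with $O(s)$ clauses.

A disjunction over the accepting paths gives a depth-three AND/OR circuit with $O(s^2)$ gates. Such circuits need $2^{\Omega(\sqrt d)}$ gates for parity (Håstad, 1986). □

### 4.5. Consequences

**Comparison with deep learning.** Consider a DeepSets or Set Transformer classifier with polynomially many arithmetic operations on numbers of polynomial bit length. It is a polynomial-size circuit. By Theorem 2, a single polynomial-size chain reproduces it exactly, given binary-encoded items, copies and a workspace.

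The reverse simulation is impossible for every model in $\mathrm{TC}^0$, unless $\mathrm{TC}^0=\mathrm{P/poly}$. Indeed, appending the workspace and the copies takes constant depth, so such a model would compute all of $\mathrm{P/poly}$. This covers constant-depth, log-precision Transformers (Merrill & Sabharwal, 2023).

**One tree for all tasks.** Enlarge the alphabet by $\mathrm{poly}(W)$ new values whose presence or absence describes a circuit with $W$ wires. Apply Theorem 1 to a circuit that evaluates such descriptions. The result is one polynomial-size chain that computes every function covered by Theorem 1, with the function chosen by items added to the record.

**Learning.** Map $u\in\{0,1\}^m$ to the set $\{i:u_i=1\}$ together with the workspace. This map is efficient and depends only on $m$ and $W$. A distribution-free PAC learner for chains, running in time polynomial in the chain size and input length, would therefore learn arbitrary circuits.

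If one-way functions exist, there is no such learner, whatever efficiently evaluable hypotheses it uses (Goldreich et al., 1986; Håstad et al., 1999).

## 5. Sets without a Workspace

### 5.1. Noise Features

A large set has items to spare. We show that random features, independent of the data, let the tree use these items as memory.

**Theorem 4.** *Let $\mathbf R=\{r_1<\dots<r_m\}$ and let $1/\eta$ be a power of two. Let $C$ be a Boolean circuit with $W$ wires whose input is a vector in $\{0,\eta,2\eta,\dots,1\}^m$, written in binary. Put $L=W+m/\eta$.*

*There are $n_0=\mathrm{poly}(L)$ and a product distribution on $\mathrm{poly}(L)$ three-valued features, both depending only on $W,m,\eta$, such that for every $n\ge n_0$ some Set-Tree $T$ of size $\mathrm{poly}(L)$ has the following property.*

*Take any set of exactly $n$ items from $\mathbf R$, and give each item independent features from this distribution. With probability at least $1-2^{-L}$, the tree outputs $C(\hat h)$ for some $\hat h$ satisfying $|\hat h_i-n_i/n|\le4\eta$ for all $i$.*

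In particular, the tree computes with high probability any such decision that is stable under perturbations of size $4\eta$.

*Proof.* Let $G=O(L)$, with $G\ge L$, bound the number of cells used below. Put

$$p=\frac1{256G},\qquad p'=\frac p8,\qquad \delta=\frac p{16},\qquad H=128m,\qquad J=\left\lceil\frac{\ln 8m}{p'}\right\rceil .$$

There are $G$ *cell features*. Each equals $1/H$ (low) with probability $p$, equals $H$ (high) with probability $p$, and equals 1 otherwise. There are also $J$ *calibration features*, defined in the same way with $p'$ in place of $p$.

*Concentration.* Specify an interval of $\mathbf R$ and, for each noise feature, whether its low items and whether its high items have been deleted. There are at most $m^24^{G+J}$ specifications. For each one, the number $N$ of surviving items is binomial with some mean $\mu$.

If $\mu\ge n/(16m)$, the Chernoff bound gives

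$$e^{-\delta}\mu\le N\le e^{\delta}\mu \tag{1}$$

except with probability $2\exp(-\delta^2n/(192m))$. For a suitable $n_0=\mathrm{poly}(L)$, the following therefore holds with probability at least $1-2^{-L}$: all such specifications satisfy (1), and every feature has at most $2pn$ low and at most $2pn$ high items.

Assume this event. It covers all specifications at once, so the tree's adaptive choices cause no difficulty. Below, $\mu$ is the mean of the current specification. We will maintain $\mu\ge n/(16m)$, and hence $n/(32m)\le N\le n$.

*Operations.* Clip $t$ to $[n/(32m),2n]$. Implement Low with $\theta=t/H$ and $A$, and High with $\theta=Ht$ and $\bar A$. Since $t/(HN)\le1/2$ and $Ht/N\ge4$, these nodes delete exactly as in Lemma 1.

The test of Low is True, because its sum is at least $N-2pn\ge3n/(128m)>t/H$. The test of High is False, because its sum is at most $n+2pnH\le2n<Ht$.

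A cell feature contributes a factor to $\mu$. The factor is $1$ when the cell is fresh, $1-p$ when it holds a bit, and $1-2p$ when it is discarded. When it exposes a literal $b$, the factor is $(1-2p)\kappa^b$, where

$$\kappa=\frac{1-p}{1-2p}\ge e^p .$$

The product of all cell factors is always at least $(1-2p)^G\ge1/2$.

*Choosing items to keep.* The tree first finds the least $i$ with $n_1+\dots+n_i\ge in/m$. This index satisfies $n_i\ge n/m$.

To find it, for $i=1,\dots,m-1$ apply a max node with threshold $r_{i+1}$ to the raw values of the whole record. If the test is False, choose $i$. Otherwise apply a size node to $\bar A$, and choose $i$ if $|\bar A|\ge in/m$. If no index is chosen, choose $m$. Each of the at most $2m$ exits leads to its own chain, which starts from the whole record.

*Reading.* The chain deletes the values other than $r_i$ one at a time. It deletes from the left using max nodes and $A$, and from the right using min nodes and $\bar A$. In this phase $\mu\ge n/(2m)$, even for the interval $\{r_i\}$. Some items of value $r_i$ therefore survive, and these tests have constant outcomes.

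At each of the $m$ successive intervals, let $y$ be the fraction of the original record that lies in the interval. For $k=1,\dots,1/\eta$, apply Select to a fresh cell with threshold $k\eta n(1-p)^g$, where $g$ is the number of cells written so far.

Since $\mu=yn(1-p)^g$, inequality (1) shows that the stored bit is 1 if $k\eta\le ye^{-\delta}$ and 0 if $k\eta>ye^{\delta}$. Thus $\eta$ times the number of ones is within $2\eta$ of $y$. The differences of successive estimates, together with the last estimate, give every $n_k/n$ within $4\eta$. Clipping to $[0,1]$ defines $\hat h$, which is computed from the stored bits by $O(m/\eta)$ wires.

*Calibration.* Put $t_0=n/(4m)$, and apply High with threshold $t_0$ to each calibration feature in turn. Initially $N>t_0$. An operation fires only if $N\ge t_0$, so it leaves

$$\mu\ge t_0e^{-\delta}(1-p')>\frac n{8m}.$$

If all $J$ operations fired, we would have $\mu\le ne^{-p'J}\le n/(8m)$, a contradiction. Hence $N<t_0$ at the end, and $|\ln(\mu/t_0)|\le\delta+2p'$. The remaining cell operations reduce $\mu$ by a factor of at most 2, so $\mu\ge n/(16m)$ throughout.

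*Gates.* Suppose that the inputs of a gate are exposed and that $\sigma$ of the literals are true. By calibration and (1), there is a known $c$ such that

$$\left|\ln\frac{N}{c\kappa^\sigma}\right|\le2\delta+2p'<\frac p2 .$$

Since $\kappa\ge e^p$, we have $N\ge c\kappa^\tau e^{-p/2}$ exactly when $\sigma\ge\tau$. Writing a cell multiplies $c$ by $1-p$, whichever bit is written. The procedure of Lemma 2, with these thresholds, therefore computes $C(\hat h)$. A final size node reads the exposed output cell.

The whole tree has $O(m(G+J))$ nodes. □

### 5.2. Sets of Unbounded Size

Hirsch & Gilad-Bachrach (2021) trained on sets of 20 items and tested on sets of up to 300. One may ask how large the sets must be for agreement on them to guarantee agreement on all sets. In this section records are arbitrary finite sets of real vectors, with nothing added.

**Theorem 5.** *For every recursively enumerable set $E$ of positive integers, there are a dimension $D$ and a Set-Tree $T$ on $\mathbb R^D$, using only sum and max nodes with integer thresholds, such that*

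$$E=\{z_1(S):T(S)=1\},$$

*where $z_1(S)$ is the number of items of $S$ with $1\le x_0<2$.*

*Proof.* By the Davis–Putnam–Robinson–Matiyasevich theorem (Matiyasevich, 1970), $E$ is the set of values of the first variable over the positive integer solutions of some polynomial equation with integer coefficients. Introducing variables for the partial products turns this equation into linear equations and equations $w=uv$.

Over the integers, a linear equation is equivalent to two strict linear inequalities. Similarly, $w=uv$ is equivalent to

$$(2w-1)\cdot1<(2u)\cdot v\qquad\text{and}\qquad(2u)\cdot v<(2w+1)\cdot1 .$$

For each of these product inequalities, introduce four consecutive fresh variables, tied to its four factors by linear equations. Order them so that the inequality reads $z_{i+1}z_{i+3}<z_iz_{i+2}$. We obtain a system in positive integers $z_1,\dots,z_k$ in which every constraint has one of the forms

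$$\sum_i c_iz_i<c_0, \tag{2}$$

$$\frac{z_{i+1}}{z_i+z_{i+1}}-\frac{z_{i+2}}{z_{i+2}+z_{i+3}}<0. \tag{3}$$

Items have a feature $x_0$ and one feature $x_e$ for each constraint $e$. Let $G_i=\{x\in S:i\le x_0<i+1\}$ and $z_i=|G_i|$.

A node with two identical subtrees can be used solely for its attention-sets. Two such max nodes select any union of consecutive groups. A subset of such a union is nonempty exactly when the test $\max x_0\ge1$ is True. The tree accepts if every $G_i$ is nonempty and all the following checks pass.

- For a constraint $e$ of form (2), it checks for each $i$ that all items of $G_i$ have $x_e\ge c_i$. This says that $\bar A$ is empty at a max node with threshold $c_i$. It also checks that the sum of $x_e$ over $G_1\cup\dots\cup G_k$ is less than $c_0$.
- For a constraint $e$ of form (3), it applies sum nodes on feature $e$ to $G_i\cup G_{i+1}$ with $\theta=1$ and to $G_{i+2}\cup G_{i+3}$ with $\theta=-1$. It checks that both sets $\bar A$ are empty. This says that $x_e\ge1/(z_i+z_{i+1})$ on the first union and $x_e\ge-1/(z_{i+2}+z_{i+3})$ on the second. It also checks that the sum of $x_e$ over $G_{i+1}\cup G_{i+2}$ is negative.

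In both cases, the lower bounds on the items make the tested sum at least the left side of the constraint. An accepted set therefore gives a solution.

Conversely, given a solution, take $z_i$ items with $x_0=i$, and set each feature equal to its lower bound wherever one is imposed. Each tested sum then equals the left side of its constraint, so the set is accepted. □

**Corollary 2.** *There are Set-Trees $T_1,T_2,\dots$ of one fixed shape and dimension, differing only in two integer thresholds, with the following properties.*

1. *It is undecidable, given $a$, whether $T_a$ is identically zero.*
2. *There is no computable $g$ such that every $T_a$ that vanishes on all sets of at most $g(a)$ items is identically zero.*

*Proof.* Apply Theorem 5 to an undecidable $E$. Obtain $T_a$ by also requiring $a\le|G_1|<a+1$, using two size nodes. Then $T_a$ accepts some set exactly when $a\in E$, which proves the first claim.

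For each fixed $n$, the statement that $T_a$ accepts a set of $n$ items is a sentence of linear real arithmetic, and so is decidable. A computable $g$ would therefore decide $E$. □

## 6. Item-Level Explainability

Hirsch & Gilad-Bachrach (2021) rank items by the number of attention-sets on the evaluation path that contain them. They found this ranking informative for trained models. Our construction shows that the architecture alone does not guarantee this.

**Proposition 2.** *In the chains of Theorem 1, the ranking orders the data items by decreasing raw value, for every function $f$ and every record.*

*Proof.* A data item of value $r_i$ belongs to every attention-set passed along the chain before the $i$th max node, and to none from that node on. The position of this node increases with $i$ and does not depend on $f$. □

For example, if $f$ asks whether $r_1$ is present, the only items that matter are ranked last among the data. All computation specific to $f$ takes place after the data items have left the attention-set.

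## 7. Conclusions

We showed that size-dependent attention turns the surviving items of a set into memory. With a blank workspace, and with copies of the record for vector items, polynomial-size Set-Trees on finite domains have exactly the power of polynomial-size circuits. On large sets, noise features provide an approximate substitute for the workspace. On sets of unbounded size, the same attention rule makes equivalence undecidable.

Our chains are much deeper than the trees used in practice. Every test in a chain except the last is constant, so a greedy learner would see no gain in it. It remains open whether a training rule that rewards useful attention-sets can exploit part of this power on natural data.
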